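# THE EXACT APPROXIMATION THRESHOLD FOR EUCLIDEAN ATTENTION CERTIFICATES UNDER ETH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Knowing every attention probability and value does not make the best error certificate easy to compute. We consider one head whose scores may each change by at most $\Delta$, and ask how tightly a polynomial-time certificate can bound the worst Euclidean change of its output. For each fixed rational $\kappa=e^{2\Delta}>1$ we give an explicit constant $\alpha(\kappa)$. A semidefinite certificate is within a factor $\alpha(\kappa)+\varepsilon$ of the worst case on every input. Under the Exponential Time Hypothesis (ETH), with unrestricted value dimension, no polynomial-time certificate achieves $\alpha(\kappa)-\varepsilon$. The constant tends to Nesterov's $\sqrt{\pi/2}$ as $\kappa\to1$ and is asymptotic to $\sqrt{\kappa/(8\ln\kappa)}$ as $\kappa\to\infty$. Its formula changes once, at $\kappa_c\approx321$. Above this point it is the variance-only envelope divided by a Gaussian expectile. Below it, rare tokens with large values make the constant strictly larger than that quotient. The main step is a sharp Gaussian rounding inequality that accounts for the softmax normalizer.

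## 1 INTRODUCTION

Suppose a head has computed its output from quantized keys and holds a bound on the error of each score. Before using that output, it must show that no admissible score error moves it beyond a tolerance. Any slack in this proof can force an unnecessary read of the original cache.

Anonymous (2026) study the slack caused by discarding information. They find the exact error envelope supported by the range, mean, and variance of a value coordinate, and obtain certificates in the maximum norm. In that norm, keeping all probabilities and values removes the slack, since each coordinate can be optimized by sorting.

The systems of Calver (2026) and Wei et al. (2026) measure error in the Euclidean norm. Converting a maximum-norm bound can then lose a factor $\sqrt d$, while an exact bound must consider all directions at once. How much slack remains when the certificate has full information but only polynomial time? Can it be relied on to improve the variance-only envelope when that envelope is loose?

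Our contributions are:

- **An exact threshold.** For fixed $\kappa$ and unrestricted dimension, the optimal polynomial-time ratio under ETH is an explicit one-dimensional maximum $\alpha(\kappa)$ with two regimes.
- **A sharp rounding inequality.** We extend the $\pi/2$ theorem to an objective divided by the softmax normalizer. This gives a certificate of ratio $\alpha(\kappa)+\varepsilon$ without any complexity assumption.
- **A barrier at the variance envelope.** For values with covariance at most $I$, the variance-only bound is $\sinh\Delta$. Under ETH, no polynomial-time certificate improves it by a constant on all caches whose worst error is near the Gaussian value. That value is asymptotic to $2\sqrt\Delta$ for large $\Delta$.

**Related work.** The largest tilted mean of a scalar is an expectile (Bellini et al., 2014), whose variance bound is due to Jakobsons & Vanduffel (2015). The attainable vector means form an expectile region (Cascos & Ochoa, 2021). Without the normalizer, our problem is the positive semidefinite Grothendieck problem. Its ratio $\sqrt{\pi/2}$ is achievable (Rietz, 1974; Nesterov, 1998) and NP-hard to improve (Briët et al., 2017). Hopkins & Li (2019) rule out constant-factor certificates for resilience, a related reweighting problem, under the Small-Set Expansion Hypothesis. Ataei (2026) proves hardness for attention under input perturbations, where the difficulty comes from the bilinear score. We know of no earlier matching ratios for any fixed $\kappa>1$.

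Our algorithm uses conditioning in the moment hierarchy (Barak et al., 2011) and biased Gaussian thresholds (Raghavendra & Tan, 2012). Our reduction starts from separable states (Harrow & Montanaro, 2013), as Barak et al. (2012) did for the $2\to4$ norm. It uses a central limit theorem for Gaussian polynomials, which De & Servedio (2014) also applied algorithmically.

## 2 Problem Setup and Expectiles

The input is a rational probability vector $p$ and rational values $V_1,\dots,V_n\in\mathbb R^d$. As in Anonymous (2026), score errors in $[-\Delta,\Delta]$ act through multipliers in $[1,\kappa]$. The worst output error is

$$R=\max_{x\in[1,\kappa]^n}\left\|\frac{\sum_ip_ix_iV_i}{\sum_ip_ix_i}-\sum_ip_iV_i\right\|. \tag{1}$$

All vector norms are Euclidean. A *certificate of ratio $\gamma$* is a deterministic algorithm that returns $B$ with $R\le B\le\gamma R$ on every input.

Put $\theta=(\kappa-1)/(\kappa+1)=\tanh\Delta$ and $Y_i=V_i-\sum_jp_jV_j$. Taking $x_i$ proportional to $1-\theta z_i$ gives

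$$R=\max_{z\in[-1,1]^n}\frac{\|F(z)\|}{D(z)},\qquad F(z)=\theta\sum_ip_iz_iY_i,\qquad D(z)=1-\theta\sum_ip_iz_i. \tag{2}$$

Since $\|F\|-RD$ is convex, a sign vector attains the maximum.

**From vectors to directions.** For a centered scalar variable $y$, let $e(y)$ be its largest tilted mean. Every tilted mean is at most $r$ exactly when $\mathbb E[(1-\theta z)(y-r)]\le0$ for all $|z|\le1$. Hence $e(y)$ is the unique zero of

$$r\mapsto\theta\,\mathbb E|y-r|-r, \tag{3}$$

a function with slope at most $-(1-\theta)$. With $Y=Y_i$ drawn from $p$,

$$R=\max_{\|u\|\le1}e(\langle u,Y\rangle)\le\sinh\Delta\,\sqrt{\lambda_{\max}(\operatorname{Cov}Y)}. \tag{4}$$

The inequality is the variance-only envelope, applied in every direction.

## 3 An Exact Computational Boundary

Let $G$ be a standard Gaussian with distribution function $\Phi$. Define

$$c=\sqrt{2/\pi},\qquad N(t)=2\Phi(t)-1,\qquad J(t)=ce^{-t^2/2},\qquad A(t)=\frac{\sqrt{e^{t^2}-1}}{t}.$$

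Then $\mathbb E|G-t|=J+tN$, and the Gaussian expectile $g=e(G)$ solves $\theta(J(g)+gN(g))=g$. For $t\ge g$, define $L(t)\ge0$ and $r(t)>0$ by

$$cL(t)=\frac1\theta-N(t)-\frac{J(t)}t,\qquad r(t)=\theta\Big(L(t)+\sqrt{r(t)^2+t^{-2}}\Big). \tag{5}$$

The second equation has a unique solution because $\theta<1$. The threshold is

$$\alpha=\alpha(\kappa)=\max_{t\ge g}r(t). \tag{6}$$

**Theorem 1** (Exact approximation threshold). *Fix a rational $\kappa>1$ and $\varepsilon>0$, and let $n,d$ be part of the input.*

*(a) There is a polynomial-time certificate of ratio $\alpha(\kappa)+\varepsilon$.*

*(b) Under ETH, there is no polynomial-time certificate of ratio $\alpha(\kappa)-\varepsilon$, even for uniform $p$.*

**Proposition 2** (Two regimes). *The maximizer $t_*$ in (6) is unique, and $1/c\le\alpha\le A(t_*)$. There is a constant $\kappa_c>1$ such that:*

- *If $\kappa\ge\kappa_c$, then $t_*=g$ and $\alpha=\sinh\Delta/g$.*
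- *If $\kappa<\kappa_c$, then $\alpha=A(t_*)>\sinh\Delta/g$, where $t_*$ is the unique solution $t>g$ of*

$$cA(t)-1=\theta\Big(cA(t)\sqrt{1-e^{-t^2}}-N(t)\Big). \tag{7}$$

*Moreover, $\alpha\to\sqrt{\pi/2}$ as $\kappa\to1$, and $\alpha\sim\sqrt{\kappa/(8\ln\kappa)}$ as $\kappa\to\infty$.*

Appendix A gives the proof. The transition solves $\cosh\Delta=e^{g^2/2}$.

Table 1: **Rounded values of the threshold.** The case $\kappa\approx158$ is the INT4 example examined by Anonymous (2026).

| $\kappa$ | $\to1$ | 9 | 158 | $\kappa_c\approx321$ | $10^4$ |
|---|---|---|---|---|---|
| $\alpha(\kappa)$ | 1.253 | 1.60 | 3.34 | 4.26 | 16.3 |

**Why there are two regimes.** Formula (5) describes a cache with two groups of tokens. Almost all tokens have values of scale $1/t$. A vanishing fraction $\omega$ has values of scale $L/\omega$, so reweighting it moves the output while barely changing the normalizer. The error is $1$ when both groups look Gaussian, and $r(t)$ when each has its worst two-point law. The constraint $L\ge0$ clips the optimizer at $t=g$, where the rare group disappears.

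**Corollary 3** (Barrier at the variance envelope). *Fix a rational $\kappa>1$ and a sufficiently small $\varepsilon>0$. Under ETH, no polynomial-time algorithm distinguishes $R\le g+\varepsilon$ from $R\ge\sinh\Delta-\varepsilon$ in unrestricted dimension, even when $p$ is uniform and $\operatorname{Cov}Y\preceq I$.*

## 4 A Sharp Rounding Inequality

A semidefinite relaxation assigns each sign a mean $b$ and a fluctuation of size $\sqrt{1-b^2}$. Rounding must preserve both while keeping the normalizer small. Put

$$\lambda=J(t_*)\sqrt{1+\alpha^2t_*^2}. \tag{8}$$

By Proposition 2, $0<\lambda\le c$, and either $\lambda=c$ or $L(t_*)=0$.

**Theorem 4** (Rounding with a normalizer). *For every $\tau\in[0,\alpha^{-2}]$ there is a Gaussian variable $\xi$, independent of $G$, with $\mathbb E\xi^2=1$ and the following property. Put $\rho=\sqrt{1-\tau+\tau\xi^2}$. For each $b\in[-1,1]$ there is a sign $x_b=x_b(\xi,G)$ such that*

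$$\mathbb E[\xi x_b]=\lambda b,\qquad\mathbb E[Gx_b]=\lambda\sqrt{1-b^2},\qquad\mathbb E[\rho(1-\theta x_b)]\le\alpha\lambda(1-\theta b). \tag{9}$$

Ordinary hyperplane rounding uses a centered $\xi$ and gives half the tokens the large multiplier in expectation. We shift both $\xi$ and the threshold. The admissible thresholds then lie on a curve determined by $\sqrt{N^2+J^2-\lambda^2}$, which is convex in $N$. Its tangent gives the linear bound in (9), and its curvature pays for the correlation between $\rho$ and the normalizer. Appendix B gives the full proof.

## 5 From Rounding to a Certificate

We now prove Theorem 1(a). A degree-$2k$ pseudoexpectation is a linear functional $\widetilde{\mathbb E}$ on polynomials of degree at most $2k$, modulo $z_i^2=1$. It satisfies $\widetilde{\mathbb E}1=1$ and $\widetilde{\mathbb E}q^2\ge0$ whenever $\deg q\le k$. Define

$$U_\ell^2=\max_{\deg\widetilde{\mathbb E}=2\ell+2}\frac{\widetilde{\mathbb E}\|F\|^2}{\widetilde{\mathbb E}D^2}. \tag{10}$$

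Point evaluations show $U_\ell\ge R$. If $R=0$, then $F=0$ and $U_\ell=0$. Otherwise scale so that $R=1$. Then $\|F\|\le2$ on the cube, and Nesterov's theorem gives $\widetilde{\mathbb E}\|F\|^2\le(\pi/2)\max\|F\|^2\le2\pi$ at every degree.

**Small covariance.** Let $b,C$ be the pseudo-mean and pseudo-covariance of $z$. Let $\Sigma$ be the pseudo-covariance of $F$, and put $v^2=\widetilde{\mathbb E}\|F\|^2=\|F(b)\|^2+\operatorname{tr}\Sigma$. We claim that $\Sigma\preceq\delta I$ implies

$$v^2\le\alpha^2\,\widetilde{\mathbb E}D^2+4\sqrt\delta/\lambda. \tag{11}$$

Since $D(b)^2\le\widetilde{\mathbb E}D^2$, we may assume $v>\alpha D(b)$. The vector $b$ lies in the cube, so $\|F(b)\|\le D(b)$. Thus $\tau=\|F(b)\|^2/v^2\le\alpha^{-2}$, and Theorem 4 applies.

Draw $Z\sim\mathcal N(0,C)$ independently of $\xi$, and set

$$\hat z_i=x_{b_i}\big(\xi,Z_i/\sqrt{1-b_i^2}\big),\qquad u=F(\xi b+Z).$$

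When $|b_i|=1$, use an independent Gaussian as the second argument. Gaussian regression and (9) give $\mathbb E[\hat z(\xi b+Z)^\top]=\lambda(bb^\top+C)$. Hence $\mathbb E\langle u,F(\hat z)\rangle=\lambda v^2$.

Given $\xi$, the second moment of $\|u\|$ is $v^2\rho^2$. Its variance is at most $\delta$ by the Gaussian Poincaré inequality. Therefore $\mathbb E(\|u\|-v\rho)_+\le\sqrt\delta$, and

$$\lambda v^2\le\mathbb E[\|u\|D(\hat z)]\le v\,\mathbb E[\rho D(\hat z)]+2\sqrt\delta\le\alpha\lambda vD(b)+2\sqrt\delta.$$

Applying $2\alpha vD(b)\le v^2+\alpha^2D(b)^2$ proves (11).

**Conditioning.** Suppose $\Sigma$ has a unit eigenvector $w$ with eigenvalue above $\delta$. The coefficients of the linear form $\langle w,F\rangle$ have $\ell_1$ norm at most $2$. Some $i$ therefore has $|\operatorname{Cov}(z_i,\langle w,F\rangle)|>\delta/2$.

Condition on $z_i$ by reweighting with $(1\pm z_i)/2$. This writes $\widetilde{\mathbb E}$ as a mixture of two pseudoexpectations of degree two less. The expected value of $\operatorname{tr}\Sigma$ falls by $\|\operatorname{Cov}(z_i,F)\|^2/\operatorname{Var}z_i\ge\delta^2/4$.

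Repeat until $\Sigma\preceq\delta I$ or until $\ell$ steps have been used. The expected number of steps is at most $8\pi/\delta^2$, so depth $\ell$ has probability at most $8\pi/(\ell\delta^2)$. Averaging over the leaves gives

$$\widetilde{\mathbb E}\|F\|^2\le\alpha^2\,\widetilde{\mathbb E}D^2+\frac{4\sqrt\delta}\lambda+\frac{16\pi^2}{\ell\delta^2}.$$

Use $\widetilde{\mathbb E}D^2\ge(1-\theta)^2$, take $\delta=\ell^{-2/5}$, and undo the scaling:

$$R\le U_\ell\le\big(\alpha+O_\kappa(\ell^{-1/5})\big)R. \tag{12}$$

**Cost.** Binary search reduces (10) to semidefinite programs of size $n^{O(\ell)}$. Their common feasible set is bounded and contains a ball of radius $n^{-O(\ell)}$ around the uniform distribution. The ellipsoid method therefore computes $U_\ell$ to polynomially many bits. This suffices for relative accuracy, because $R\ge\frac\theta2\max_ip_i\|Y_i\|$ and $R=0$ when that maximum vanishes. Rounding upward with $\ell=O_\kappa(\varepsilon^{-5})$ proves Theorem 1(a). □

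## 6 Hard Caches

The lower bound needs a single hidden direction that exposes the worst law in both token groups. Let $d_W$ denote the 1-Wasserstein distance.

**Lemma 5** (Two hidden marginals). *Fix $\varepsilon>0$ and finitely supported variables $\zeta_0,\zeta_1$ of mean zero and variance one. A 3-SAT formula with $m$ clauses can be mapped in time $2^{\widetilde O(\sqrt m)}$ to centered random vectors $X_0,X_1\in\mathbb R^d$. Each is uniform on an explicit rational list and has covariance at most $I$. Moreover:*

- *If the formula is satisfiable, some $\|u\|\le1$ has $d_W(\langle u,X_j\rangle,\zeta_j)\le\varepsilon$ for both $j$.*
- *Otherwise, for every $\|u\|\le1$ and each $j$, some $s\in[0,1]$ has $d_W(\langle u,X_j\rangle,sG)\le\varepsilon$.*

Appendix C gives the construction.

*Proof of Theorem 1(b) and Corollary 3.* Fix $t\ge g$ and write $L=L(t)$ and $r=r(t)$. Let $\zeta_1$ be a uniform sign. Let $\zeta_0$ be centered on the two points $rt\pm\sqrt{r^2t^2+1}$. Their product is $-1$, so its variance is one.

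For a small rational $\omega>0$, let $Y$ equal $X_0/t$ with probability $1-\omega$ and $LX_1/\omega$ otherwise. Repeating tokens makes $p$ uniform. Rounding the values to rationals changes $R$ by at most twice the largest rounding distance. Below, the implied constants depend only on $\kappa$ and $t$.

If the formula is unsatisfiable, every $\|u\|\le1$ satisfies

$$\mathbb E|\langle u,Y\rangle-1|\le\mathbb E|G/t-1|+cL+O(\varepsilon+\omega)=1/\theta+O(\varepsilon+\omega).$$

Here we used that $\mathbb E|sG/t-1|$ increases with $s$. By (3) and (4), $R\le1+O(\varepsilon+\omega)$.

If the formula is satisfiable, the hidden direction gives

$$\mathbb E|\langle u,Y\rangle-r|\ge\sqrt{r^2+t^{-2}}+L-O(\varepsilon+\omega)=r/\theta-O(\varepsilon+\omega).$$

Thus $R\ge r-O(\varepsilon+\omega)$.

At $t=t_*$, a polynomial-time certificate of any fixed ratio below $\alpha$ would decide 3-SAT in time $2^{\widetilde O(\sqrt m)}$. This contradicts ETH (Impagliazzo et al., 2001). At $t=g$ we have $L=0$, and multiplying the values by $g$ proves Corollary 3. □

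## 7 Discussion and Conclusion

Richer summaries can close the gap to the worst case in the maximum norm. In the Euclidean norm, ETH implies that a factor $\alpha(\kappa)$ remains for every efficiently computed certificate. The hierarchy (10) shows that no larger factor is necessary.

**Scope and limitations.** The results concern the score-error term in the box model (1), with the values held fixed. The hard instances have growing dimension. For fixed $d$, a net of directions gives ratios arbitrarily close to one. The running-time exponent depends on $\kappa$ and $\varepsilon$, so the certificate is not a practical decoding kernel. We do not prove the lower bound from $\mathrm P\ne\mathrm{NP}$ alone.

## A Proof of Proposition 2

**The maximizer.** We have $L(g)=0$ and $L'=J/(ct^2)>0$. Equation (5) gives $r(g)=\sinh\Delta/g$ and $r(t)\to1/c$ as $t\to\infty$. Implicit differentiation shows that $r'$ has the sign of $e^{-t^2/2}-(1+r^2t^2)^{-1/2}$, which is the sign of $r-A$.

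The function $A$ is unbounded and has positive derivative. At any zero of $r-A$ we therefore have $(r-A)'=-A'<0$. If $r(g)\le A(g)$, the unique maximizer is $g$. Otherwise it is the unique solution of $r=A$, and substitution in (5) gives (7). In both cases $1/c\le\alpha\le A(t_*)$.

**The transition.** Put $\psi(t)=\mathbb E(G-t)_+$. Then $\kappa=1+g/\psi(g)$, so $g$ increases from $0$ to $\infty$ with $\kappa$. Also $\sinh\Delta/g=A_0(g)$, where

$$A_0(t)^{-2}=(J+tN)^2-t^2=4\psi(t)\psi(-t).$$

The function $\psi$ is log-concave, being an iterated tail integral of the Gaussian density. The last product is thus even and log-concave, so $A_0$ is nondecreasing on $[0,\infty)$. Differentiating gives $N(J+tN)\le t$, and hence

$$N(g)\le\theta. \tag{13}$$

The following values prove $A_0>A$ on $(0,\sqrt3]$. Compare each entry for $A_0$ with the next entry for $A$.

| $t$ | 0 | 0.9 | 1.2 | 1.45 | 1.6 | $\sqrt3$ |
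|---|---|---|---|---|---|---|
| $A_0(t)\ge$ | 1.253 | 1.57 | 1.88 | 2.26 | 2.57 | |
| $A(t)\le$ | | 1.242 | 1.50 | 1.85 | 2.16 | 2.53 |

The condition $A_0(g)\le A(g)$ is equivalent to $\cosh^2\Delta\le e^{g^2}$, that is,

$$e^{-g^2}\Big(3+\frac1\kappa\Big)+\frac{\sqrt{2\pi}\,g^3e^{-g^2/2}}{\int_0^\infty ye^{-y-y^2/(2g^2)}\,dy}\le4.$$

For $g\ge\sqrt3$, both terms decrease to zero. There is therefore exactly one transition.

Finally, (7) gives $1\le c\alpha\le1/(1-\theta)$ for $\kappa<\kappa_c$. As $\kappa\to\infty$, the identity $\kappa=1+g/\psi(g)$ gives $g\sim\sqrt{2\ln\kappa}$. These prove the two limits. □

## B Proof of the Rounding Inequality

### B.1 A convex function

Regard $t$ and $J$ as functions of $N$, with $J=0$ at $N=\pm1$. Primes in this appendix denote derivatives in $N$, so $t'=1/J$ and $J'=-t$.

**Lemma 6.** *For $0<\lambda\le c$, the function $W(N)=\sqrt{N^2+J^2-\lambda^2}$ is real, even, and convex on $[-1,1]$. On $(0,1)$, we have $W''\ge t^2/(3W)$, and $t^2/W$ is nondecreasing.*

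*Proof.* Let $h(t)=N-tJ=\int_0^ts^2J(s)\,ds$. Then $(W^2)'=2h$ and $h'=t^2$, so

$$W^2=c^2-\lambda^2+2\int_0^th(s)J(s)\,ds.$$

For $s>0$, both $J(s)$ and $h(s)/s^3$ decrease. Hence $W^2/t^4$ decreases. It also follows that $s^2\le t^2(h(s)/h(t))^{2/3}$ for $s\le t$. Writing $J\,ds=dh/s^2$ in the integral gives $W^2\ge3h^2/(2t^2)$.

Thus $W'^2\le2t^2/3$ and $WW''=t^2-W'^2\ge t^2/3$. Since $W$ is even and $W'\to0$ at zero, it is convex throughout. □

### B.2 Choosing the Gaussian

For $t\ge t_*$, define

$$\beta=\sqrt{1-J^2/\lambda^2},\qquad\mu=\frac{\lambda\beta}N,\qquad a=\frac{\lambda\beta}{tJ},\qquad K=a\mu.$$

Replacing $\lambda$ by $c$ can only increase these quantities. Denote the results by $\beta_c,\mu_c,A,K_c$. We have $1-\mu^2=W^2/N^2>0$, and Lemma 6 at $\lambda=c$ shows that $\mu_c$ decreases. Also

$$a^2=\frac{\lambda^2}{c^2}A^2-\frac{1-\lambda^2/c^2}{t^2},\qquad K_c=\frac{\sinh(t^2/2)}{t^2/2}\cdot\frac{ct}N,\qquad K=K_c\frac{\lambda^2-J^2}{c^2-J^2}.$$

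Hence $a$, $K$, and $K_c$ increase with $t$, $a$ is unbounded, and $K_c\ge1$.

At $t_*$, equation (8) gives $a=\alpha$. Multiply the second equation of (5) by $\lambda$ and use $\lambda L(t_*)=cL(t_*)$. This yields

$$\alpha\lambda=1-\theta N+\theta\alpha\lambda\beta=1+\theta N(K-1)\qquad\text{at }t_*. \tag{14}$$

We claim $K(t_*)\ge1$. This is immediate if $\lambda=c$. Otherwise $t_*=g$ and $\beta=\theta$, so (13) gives $\alpha\lambda=(1-\theta N)/(1-\theta^2)\ge1$. The claim then follows from (14).

Since $(\lambda\beta)'=1/a\le1/\alpha$, equation (14) also implies

$$1-\theta N\le\alpha\lambda(1-\theta\beta)\qquad\text{for all }t\ge t_*. \tag{15}$$

The function $(1-\tau\mu^2)a+\tau\mu$ equals $\alpha-\tau\mu(K-1)\le\alpha$ at $t_*$. It tends to infinity because $\tau\le c^2<1$. Choose $t_1\ge t_*$ where it equals $\alpha$.

From now on, $\beta,\mu,a,K$ are evaluated at $t_1$, as are $N_1,J_1,W_1,W_1'$. Put $\nu=W_1/N_1$ and $\sigma=\tau\mu^2$. Then

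$$\mu^2+\nu^2=1,\qquad(1-\sigma)K+\sigma=\alpha\mu,\qquad1-\nu W_1'=\frac{t_1J_1}{N_1}=\frac{\mu^2}K. \tag{16}$$

Set $\xi=\mu+\nu G_0$, where $G_0$ is a standard Gaussian independent of $G$.

### B.3 Bounds on the parameters

Put $\chi=\sigma(1-1/K)^2$ and $m=t_1(1-N_1)/J_1$. We show that

$$\chi\le\frac1{16},\qquad m\ge0.622,\qquad m-\frac\beta{1+\beta}-\frac1{48}\ge3\chi. \tag{17}$$

Since $A(t_1)\ge\alpha\ge1/c>A(0.9)$, we have $t_1>0.9$. The representation $m=\int_0^\infty e^{-y-y^2/(2t_1^2)}dy$ shows that $m$ increases with $t_1$. We use the Gaussian values

$$m(0.9)>0.622,\quad m(1.2)>0.711,\quad\beta_c(1.2)<0.874,\quad\mu_c(1.2)<0.91,\quad K_c(1.2)<1.355.$$

If $t_1\le1.2$, then $3\chi\le(6/\pi)(1-1/1.355)^2<0.132$. The left side of the last inequality in (17) exceeds $0.622-0.467-0.021=0.134$.

If $t_1\ge1.2$, that left side exceeds $0.711-0.5-0.021>3/16$. By (16), $\alpha\mu\ge1$. Using $\sigma\le\mu^2/\alpha^2$ and $\mu\le0.91$,

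$$\sqrt\chi=\sqrt\sigma\,\frac{\alpha\mu-1}{\alpha\mu-\sigma}\le\frac{\alpha(\alpha\mu-1)}{\alpha^3-\mu}\le\frac{\alpha(0.91\alpha-1)}{\alpha^3-0.91}\le\frac14.$$

The last step is equivalent to $\alpha[(\alpha-1.82)^2+0.6876]\ge0.91$. For $\alpha\ge1.33$ the constant term suffices. For $1\le\alpha\le1.33$ the bracket exceeds $0.92$. This proves (17).

### B.4 The thresholds

The continuous function $(N-\nu W(N))/\mu$ is below $-\lambda$ at $N=-1$ and equals $\lambda\beta$ at $N_1$. At $N=1$ it is at least $\lambda$, because $\mu\lambda+\nu\sqrt{1-\lambda^2}\le1$. Given $b\in[-1,1]$, we can therefore choose $N$ with

$$\lambda b=(N-\nu W(N))/\mu, \tag{18}$$

taking $N\ge N_1$ if $b\ge\beta$ and $N\le N_1$ otherwise. Put $P=(\nu N-W(N))/\mu$. Direct expansion gives

$$\mu N+\nu P=\lambda b,\qquad J^2-P^2=\lambda^2(1-b^2).$$

With $t$ and $J$ evaluated at this $N$, define

$$x_b=\operatorname{sign}\Big(t+\frac{PG_0+\lambda\sqrt{1-b^2}\,G}J\Big).$$

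If $N=1$, take $x_b=1$. Otherwise the fraction is a standard Gaussian. In both cases $\mathbb Ex_b=N$, $\mathbb E[G_0x_b]=P$, and $\mathbb E[Gx_b]=\lambda\sqrt{1-b^2}$. This proves the two identities in (9).

### B.5 The normalizer

Define

$$w=1-N,\qquad w_1=1-N_1,\qquad y=1-\lambda b/\mu,\qquad\bar w=w_1+K(y-w_1).$$

Then $\mathbb E(1-x_b)=w$ and $\mathbb E[\xi(1-x_b)]=\mu y$. The event $x_b=-1$ is a halfspace, and conditioning a standard Gaussian vector on a halfspace does not increase its variance in any direction. Given this event, $\xi$ thus has mean $\mu y/w$ and variance at most $\nu^2$. Conditional Jensen gives

$$\mathbb E[\rho(1-x_b)]\le\sqrt{(1-\sigma)w^2+\sigma y^2}. \tag{19}$$

This also holds trivially when $w=0$.

Let $H=W(N)-W_1-W_1'(N-N_1)\ge0$ and $s=J_1/t_1$, so that $w_1=sm$. Equations (16) and (18) give

$$\bar w-w=su,\qquad\text{where }u=\frac{W_1H}{t_1^2s^2}\ge0.$$

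The remaining step is to prove

$$\bar w^2-w^2\ge\sigma(\bar w-y)^2=\chi(\bar w-w_1)^2. \tag{20}$$

**Case $b\ge\beta$.** Put $\delta=(w_1-\bar w)/s=a\lambda(b-\beta)/s$. Since $J_1^2=\lambda^2(1-\beta^2)$, we have $0\le\delta\le\beta/(1+\beta)\le1/2$.

Also $N-N_1=w_1-w\ge s\delta$, and Lemma 6 gives $W''\ge t_1^2/(3W_1)$ to the right of $N_1$. Hence $u\ge\delta^2/6$. Since $w\ge0$, we have $u\le m-\delta$. By (17),

$$\frac{\bar w^2-w^2}{s^2}=u\big(2(m-\delta)-u\big)\ge\frac{\delta^2}3\Big(m-\delta-\frac1{48}\Big)\ge\chi\delta^2.$$

**Case $b<\beta$.** Put $\delta=(N_1-N)/s$. Now (20) reads $u(2m+2\delta+u)\ge\chi(\delta+u)^2$. By (17), it suffices to show

$$u\big(2m+\tfrac{15}8\delta\big)\ge\delta^2/16. \tag{21}$$

For $0\le v\le0.8$, the point $N_1-sv$ is positive, since $N_1\ge t_1J_1=st_1^2$ and $t_1^2>0.8$. At that point $W\le W_1$ and $t\ge t_1-sv/J_1\ge t_1(1-v/0.8)$. For $\delta\le0.8$, Taylor's formula, Lemma 6, and Jensen's inequality therefore give

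$$u\ge\frac13\int_0^\delta(\delta-v)\Big(1-\frac v{0.8}\Big)^2dv\ge\frac{\delta^2}6\Big(1-\frac\delta{2.4}\Big)^2\ge\frac{2\delta^2}{27}.$$

For $\delta\ge0.8$, convexity of $H$ then gives $u\ge\delta/17$. Each bound implies (21) in its range.

**Conclusion.** We have $\bar w\ge w\ge0$. Since $K\ge1$, the number $y$ lies between $w_1$ and $\bar w$, so it is nonnegative too. Inequality (20) rearranges to

$$(1-\sigma)w^2+\sigma y^2\le\big((1-\sigma)\bar w+\sigma y\big)^2.$$

By (16), the expression being squared on the right equals $w_1+\alpha\lambda(\beta-b)$. Using $\mathbb E\rho\le1$, (19), and (15),

$$\mathbb E[\rho(1-\theta x_b)]=(1-\theta)\mathbb E\rho+\theta\,\mathbb E[\rho(1-x_b)]\le1-\theta N_1+\theta\alpha\lambda(\beta-b)\le\alpha\lambda(1-\theta b).\qquad\square$$

## C Proof of Lemma 5

### C.1 Two published inputs

**Separable states.** For $0\preceq M\preceq I$ on $\mathcal H\otimes\mathcal H$, let $h_{\rm Sep}(M)$ be the maximum of $\operatorname{tr}M(\varrho\otimes\varrho')$ over density matrices. For every fixed $\eta>0$, a 3-SAT formula with $m$ clauses can be mapped in time $2^{\widetilde O(\sqrt m)}$ to such an $M$. It has $h_{\rm Sep}(M)\ge1-\eta$ if the formula is satisfiable, and $h_{\rm Sep}(M)\le\eta$ otherwise. This is Harrow & Montanaro (2013, Lemmas 6 and 7 of the arXiv version), applied to the protocol of Aaronson et al. (2009).

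**Gaussian polynomials.** For a standard Gaussian vector $\Gamma$, normalize the Hermite tensor $h_k(\Gamma)$ so that $U\mapsto\langle U,h_k(\Gamma)\rangle$ is an isometry from symmetric $k$-tensors into $L^2$. A *flattening* of $U$ is the matrix obtained by splitting its factors into two nonempty groups.

Fix $k_0$ and consider a sequence of sums $\sum_{k=1}^{k_0}\langle U_k,h_k(\Gamma)\rangle$, in arbitrary dimensions, with each $\|U_k\|$ convergent. If the operator norms of all flattenings tend to zero, the sums converge in law to a centered Gaussian of variance $\lim\sum_k\|U_k\|^2$ (Nualart & Peccati, 2005; Peccati & Tudor, 2005). Those theorems require vanishing contractions, which follows from $\|B^\top B\|_F\le\|B\|_{\rm op}\|B\|_F$ for each flattening $B$. By hypercontractivity, all moments converge as well.

### C.2 A filter on symmetric tensors

Let $E_0$ be the real Euclidean space of Hermitian matrices on $\mathcal H$. The map $X\mapsto(MX+XM)/2$ is a positive semidefinite contraction on $E_0\otimes E_0$. Its quadratic form at $B\otimes B'$ is $\operatorname{tr}M(B^2\otimes B'^2)$, so its maximum over unit product vectors is $h_{\rm Sep}(M)$.

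Put $E=E_0\otimes E_0$, and let $P$ apply this map to the first and fourth factors of $E\otimes E$. In the satisfiable case, some unit $v\in E$ has $\langle v^{\otimes2},Pv^{\otimes2}\rangle\ge1-\eta$. Otherwise the quadratic form of $P$ is at most $\eta$ on unit product vectors. This bound persists when either side has extra tensor factors, by expanding those factors in orthonormal bases.

For $k\ge2$, let $P_{12}$ apply $P$ to the first two factors of $E^{\otimes k}$. Let $H_k$ be its compression to symmetric tensors, and put $H_1=I$. Fix an integer $\ell$. In the satisfiable case, $(1-x^\ell)^2\le\ell(1-x)$ on $[0,1]$ gives

$$\|H_k^\ell v^{\otimes k}-v^{\otimes k}\|\le\sqrt{\ell\eta}. \tag{22}$$

In the unsatisfiable case, let $T'=H_k^\ell T$ with $\|T\|\le1$. Then

$$\|(I-P_{12})T'\|^2\le\langle T',(I-H_k)T'\rangle\le\max_{0\le x\le1}x^{2\ell}(1-x)\le\frac1{2\ell}.$$

By symmetry, any flattening may be assumed to separate the first two factors. For unit tensors $B,B'$ on its two sides, $\|P_{12}(B\otimes B')\|\le\sqrt\eta$. Every flattening of $T'$ therefore has operator norm at most

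$$\eta_1=(2\ell)^{-1/2}+\sqrt\eta. \tag{23}$$

### C.3 Giving both laws the same Hermite weights

Let $\iota$ be the index of the largest coordinate of a standard Gaussian $\mathbf G\in\mathbb R^q$. For large $q$, there are functions $f_j(\iota)$ of mean zero and variance one within $d_W$-distance $\varepsilon/5$ of $\zeta_j$.

The squared norm of the degree-$k$ Hermite component of $f(\iota)$ is a permutation-invariant quadratic form in $f\in\mathbb R^q$. On centered $f$ it therefore equals $c_k^2\operatorname{Var}f(\iota)$, with $c_k$ independent of $f$. Thus

$$f_j(\iota)=\sum_{k\ge1}c_k\langle S_{jk},h_k(\mathbf G)\rangle,\qquad\|S_{jk}\|=1,\qquad\sum_kc_k^2=1.$$

Choose $k_0$ so that the terms above degree $k_0$ have $L^2$ norm at most $\varepsilon/5$.

Let $\Gamma$ be standard Gaussian in $\mathbb R^q\otimes E$. Define $X_j$ in $\bigoplus_{k=1}^{k_0}\operatorname{Sym}^kE$ by

$$\langle u,X_j\rangle=\sum_{k=1}^{k_0}\big\langle S_{jk}\otimes H_k^\ell u_k,\,h_k(\Gamma)\big\rangle. \tag{24}$$

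This variable is centered and has variance $\sum_k\|H_k^\ell u_k\|^2\le\|u\|^2$.

In the satisfiable case, take $u_k=c_kv^{\otimes k}$. By (22), the variable (24) is within $\sqrt{\ell\eta}$ in $L^2$ of the truncated expansion of $f_j$ at $\mathbf G=\Gamma v$. The same $u$ serves both $j$.

In the unsatisfiable case, operator norms multiply under tensor products. For every $\|u\|\le1$, all flattenings in (24) therefore have norm at most $\eta_1$.

### C.4 A finite cache

Replace $\Gamma$ by a uniform draw from a list with the same moments through a fixed degree $Q\ge2k_0$. Such a list can be built in time polynomial in $\dim E$, as follows.

The first $Q$ scalar Gaussian moments form an integer point in the interior of the convex hull of the moment curve. Otherwise some nonzero nonnegative polynomial would have Gaussian mean zero. This point is therefore a rational convex combination of rational points on the curve. Take $Q$-wise independent copies of the resulting scalar law. Polynomial evaluation over finite fields supplies them, with one construction for each prime factor, counted with multiplicity, of the common denominator of its probabilities.

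Means, covariances, and the $L^2$ estimate from (22) are unchanged. In the satisfiable case, $\Gamma v$ matches the moments of $\mathbf G$ through degree $Q$. By the method of moments and the bound on second moments, a sufficiently large $Q$ changes the law of each truncated expansion by at most $\varepsilon/5$ in $d_W$. This choice does not depend on $v$ or $E$.

In the unsatisfiable case, sufficiently small $\eta_1$ and large $Q$ put every marginal within $\varepsilon/2$ of some $sG$ with $s\le1$. If not, take counterexamples with $\eta_1\to0$ and $Q\to\infty$, and pass to a subsequence on which the tensor norms converge. By Section C.1, each moment converges to that of one such $sG$. The laws then converge weakly, and bounded second moments give convergence in $d_W$. This is a contradiction.

Choose $\ell$ large and then $\eta$ small, so that (23) is small enough and $\sqrt{\ell\eta}\le\varepsilon/5$. All these constants are independent of the formula. Finally, approximate the tensors $S_{jk}$ and the coordinates by rationals, recenter, and shrink slightly to restore covariance at most $I$. With sufficient precision, this changes every marginal with $\|u\|\le1$ by at most $\varepsilon/5$ in $L^2$. The total time is polynomial in that needed to construct $M$, hence $2^{\widetilde O(\sqrt m)}$. □
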